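# Sharp Finite-Step Comparison of Lie Group and Natural-Gradient Variational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian learning rule (BLR) and its Lie group version (LG-BLR) are two algorithms for variational learning. Kıral, Möllenhoff, Tojo, Khan and Bannai recently proved that they agree to first order in the step size on every open exponential family with a transitive group action. We bound their difference at every step size. For update directions with real spectrum, which include the standard ones, the bound depends only on the Fisher length of the step and the largest skewness of the sufficient statistic. It does not otherwise depend on the dimension, the group, the loss or the iterate. We identify the best possible bound of this kind: centred Gaussians with triangular updates are the worst case among all families. An explicit version is within a factor 1.132 of optimal. We deduce dimension-free convergence guarantees for LG-BLR, and classify the families on which it agrees to second order with BLR or with its geodesic correction. The main tool is an entrywise domination of the group action by a product of real matrices.

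## 1 Introduction

Variational learning fits a distribution over the parameters of a model. When the candidates form an exponential family, the Bayesian learning rule of Khan and Rue (2023) takes additive natural-gradient steps in the natural parameter. Such a step can leave the set of valid parameters. The Lie group rule of Kıral et al. (2023) avoids this by moving the distribution along a one-parameter group of transformations.

Building on the harmonic exponential families of Tojo and Yoshino (2021), Kıral et al. (2026, §5.3) proved that BLR is the linearization of LG-BLR whenever both rules apply. Their theorem gives an error $O(\alpha^2)$ in the step size $\alpha$, with an unspecified constant. To compare actual steps in a large model, one needs to know how that constant depends on the model. Convergence analyses are available for BLR (Wu and Gardner, 2024; Sun et al., 2025) and for square-root Gaussian updates (Kumar et al., 2025), but we know of no quantitative comparison of the two rules on general families.

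Our main result, Theorem 9, is such a comparison. Let $r$ be the Fisher length of the BLR step, and let $2\kappa$ be the largest skewness of a linear function of the sufficient statistic. If the update direction has real spectrum, then for every step size
$$
|\lambda_{\rm LG}-\lambda_{\rm BLR}|_{\rm Fisher}\;\le\;\beta\,\frac{e^{\kappa r}-1-\kappa r}{\kappa},\qquad \beta=\sqrt{41/32}<1.132. \tag{1}
$$
For Gaussians $\kappa=\sqrt2$ in every dimension. The constant $\beta$ cannot be replaced by a number below $\sqrt{7/6}>1.080$, and the spectral condition cannot be dropped. The theorem also identifies the exact worst case as a problem about triangular matrices, and gives an explicit remainder bound for arbitrary directions.

Second-order corrections to natural-gradient steps were proposed by Song et al. (2018) and Lin et al. (2020). Kıral et al. (2026) observed that LG-BLR reproduces the latter correction for the Gaussian precision matrix. In Theorem 11 we determine when LG-BLR can reproduce the geodesic correction in all the parameters. This happens only for products of Gaussian location families and Wishart families.

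The proofs use the structure theory of homogeneous convex domains (Vinberg, 1963) and homogeneous Hessian domains (Shima, 1980, 2007). That theory has been used for matrix realizations (Ishi, 2017), invariant exponential families (Ishi and Kołodziejek, 2016) and interior-point methods (Güler and Tunçel, 1998; Chua, 2009). Lemma 3 and Proposition 5 belong to it, and the appendices prove them in the form we need. The new step is the domination in Proposition 6, with its consequences for the two rules. Theorem 11 also relies on a result of Hildebrand (2013).

## 2 Background on the Two Learning Rules

### 2.1 Exponential Families with a Transitive Group

Given a loss $\ell$ on a parameter manifold $\Theta$, both rules minimize $\mathcal E(q)=\mathbb E_q[\ell]-\tau\mathcal H_\nu(q)$ over a family $\mathcal Q$. Here $\tau>0$, and $\mathcal H_\nu$ is the entropy relative to a base measure $\nu$. We work in the setting of Kıral et al. (2026).

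**Setup 1.** A connected Lie group $G$ acts smoothly and transitively on $\Theta$, and $\nu$ is relatively invariant. The family $\mathcal Q$ is an open exponential family on which $G$ acts transitively by pushforwards. We fix a minimal realization, with densities $q_\lambda=\exp(-\lambda\cdot T-A(\lambda))$ relative to a carrier measure. The parameter $\lambda$ ranges over an open subset $\Omega$ of a finite-dimensional vector space $E$, and the base distribution has parameter $0$. The group acts on $\Omega$ through a homomorphism $\rho:G\to\operatorname{Aff}(E)$ and preserves the Fisher metric $F_\lambda=D^2A(\lambda)$.

Kıral et al. (2026, §4.3) give a realization in which the action is linear. Restricting to the affine hull of the orbit, and dividing by the functionals that are constant on $T(\Theta)$, gives the minimal realization and its affine action.

We write $|\cdot|_\lambda$ for the Fisher norm at $\lambda$. The inner product and norm at $0$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

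### 2.2 The Two Updates

Each $Y$ in the Lie algebra $\mathfrak g$ generates an affine vector field $\lambda\mapsto v_Y+M_Y\lambda$ on $E$. Let the current parameter be $\lambda=\rho(g)0$. Let $v$ be the vector that the linear part of $\rho(g)$ sends to the natural gradient $\widetilde\nabla\mathcal E(\lambda)=F_\lambda^{-1}d\mathcal E$.

**Definition 2.** A *lift* of $v$ is an element $Y\in\mathfrak g$ with $v_Y=v$. It is a *real lift* if all eigenvalues of $M_Y$ are real.

The lifts are exactly the directions permitted by LG-BLR (Kıral et al., 2026, §5.2). The updates are
$$
\lambda_{\rm BLR}=\lambda-\alpha\widetilde\nabla\mathcal E(\lambda),\qquad \lambda_{\rm LG}=\rho\big(g\exp(-\alpha Y)\big)0. \tag{2}
$$
We study the step length $r=\alpha|\widetilde\nabla\mathcal E(\lambda)|_\lambda$ and the gap $\Delta=|\lambda_{\rm LG}-\lambda_{\rm BLR}|_\lambda$. Put $x=-\alpha v$ and $M=-\alpha M_Y$. Since $\rho(g)$ is an affine isometry,
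$$
r=|x|,\qquad \Delta=|\gamma(1)-x|,\qquad\text{where }\ \gamma(t)=\int_0^te^{uM}x\,du . \tag{3}
$$
We may therefore assume that the current parameter is $0$.

Every $v\in E$ occurs for some loss. Indeed, a bounded smooth loss contributes $-\operatorname{Cov}(\ell,T)$ to $d\mathcal E$. These covariances fill $E^*$, because no nonzero linear function of $T$ is almost surely constant.

### 2.3 Skewness and Some Examples

Define a symmetric trilinear form and its norm by
$$
C=-\tfrac12D^3A(0),\qquad \kappa=\max_{|y|=1}C(y,y,y). \tag{4}
$$
The variance of $y\cdot T$ is $|y|^2$ and its third central moment is $2C(y,y,y)$. Thus $2\kappa$ is the largest skewness of a linear function of $T$. By homogeneity it has the same value at every member of $\mathcal Q$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938), so $|C(x,y,z)|\le\kappa|x||y||z|$.

Suppose that the flow of an affine field $x+M\lambda$ preserves $\Omega$ and $F$. With $\gamma$ as in (3), this means in particular that
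$$
F_{\gamma(t)}(e^{tM}y,e^{tM}z)=\langle y,z\rangle . \tag{5}
$$
Differentiating at $t=0$ gives
$$
\langle My,z\rangle+\langle y,Mz\rangle=2C(x,y,z). \tag{6}
$$

**Example 1 (Additive and multiplicative groups).** Gaussian location families, and log-normal families of fixed shape, have $\kappa=0$. The gamma scale family of shape $s$ has $\kappa=s^{-1/2}$, and the Rayleigh family has $\kappa=1$. For a product of families, $\kappa$ is the largest value among the factors. In these examples every lift is real.

**Example 2 (Gaussians).** A centred quadratic polynomial in a standard Gaussian vector is, after a rotation, a sum of independent terms $a(\xi^2-1)/\sqrt2+b\xi$. Each term has variance $a^2+b^2$ and third moment
$$
\sqrt2\,a(2a^2+3b^2)\le2\sqrt2\,(a^2+b^2)^{3/2},
$$
with equality when $b=0$ and $a\ge0$. Hence $\kappa=\sqrt2$ for the full, diagonal and centred Gaussian families in every dimension.

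An element of the affine Lie algebra is a real lift if its matrix part has real eigenvalues, since the eigenvalues of $M_Y$ are then negatives of sums of one or two of them. This covers triangular matrix parts, and the symmetric direction of Kıral et al. (2026, §3.4). A Monte Carlo estimate of that direction can be symmetrized without changing $v_Y$.

**Example 3 (Screw motions).** Let $G=\mathbb C\rtimes\mathbb R$ act on $\Theta=\mathbb C\times\mathbb R$ by $(b,c)\cdot(z,h)=(e^{i\omega c}z+b,\,h+c)$. The orbit of the standard Gaussian is a location family, so $\kappa=0$. The unique lift of $v=(b,c)$ has $|M_Yv|=|\omega bc|$. LG-BLR follows a helix while BLR follows a line, so (1) fails without the spectral condition.

## 3 Triangular Structure of Lie Group Exponential Families

Equation (6) bounds the symmetric part of $M$ by $\kappa|x|$, but says nothing about its skew part. To control the latter, we place a real lift inside a triangular group and study that group block by block.

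### 3.1 The Product Attached to a Triangular Group

Let $\widehat G\supseteq\rho(G)$ be the identity component of the group of affine maps that preserve $\Omega$ and $F$. We regard $\operatorname{Aff}(E)$ as a subgroup of $\operatorname{GL}(E\oplus\mathbb R)$. A subgroup is *triangular* if its elements are simultaneously triangular in some real basis. We call $G$ *algebraic* if $\rho(G)$ is the identity component of a real algebraic group.

**Lemma 3.** *The set $\Omega$ is convex. Every vector field in the Lie algebra of $\widehat G$ whose linear part has real spectrum belongs to the Lie algebra of a connected triangular subgroup $S\subseteq\widehat G$ that acts simply transitively on $\Omega$. If $G$ is algebraic, or if $\rho(G)=\widehat G$, then $\rho(G)$ contains such a subgroup, and so every $v$ has a real lift.*

The proof is in Appendix A.

**Setup 4.** Fix such a group $S$. For each $x\in E$ its Lie algebra contains exactly one field of the form $Z_x(\lambda)=x+L_x\lambda$. Define a bilinear product on $E$ by $xy=L_xy=R_yx$. It has the following properties.

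- **(A1)** $[L_x,L_y]=L_{xy-yx}$.
- **(A2)** $\langle xy,z\rangle+\langle y,xz\rangle=2C(x,y,z)$.
- **(A3)** The operators $L_x$ are simultaneously triangular over $\mathbb R$.
- **(A4)** The flows of the fields $Z_x$ preserve the open convex set $\Omega\ni0$, and $1+R_\lambda$ is invertible for every $\lambda\in\Omega$.

Property (A1) is closure under the Lie bracket, and (A2) is (6). The invertibility in (A4) follows from transitivity, because $Z_x(\lambda)=(1+R_\lambda)x$. Comparing the expressions for $C(y,z,x)$ and $C(x,y,z)$ in (A2) gives
$$
\langle yz,x\rangle=\langle(L_x+L_x^*-R_x)y,z\rangle . \tag{7}
$$

### 3.2 The Block Decomposition

The following is the normal decomposition of Vinberg (1963), as extended to Hessian algebras by Shima (1980). It is proved in Appendix B.

**Proposition 5.** *In Setup 4 there are an integer $m\ge0$, nonzero vectors $e_1,\dots,e_m$, and an orthogonal decomposition*
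$$
E=\bigoplus_{0\le j\le k\le m+1}E_{kj},\qquad E_{jj}=\mathbb Re_j\ \ (1\le j\le m),\qquad E_{00}=E_{m+1,m+1}=0 .
$$
*With the convention $E_{jk}=E_{kj}$, the following hold whenever $j\le k$.*

*(a) On $E_{kj}$ we have $L_{e_i}=\frac12(\delta_{ik}+\delta_{ij})$ and $R_{e_i}=\delta_{ij}$, for $1\le i\le m$.*

*(b) We have $E_{kj}E_{ji}\subseteq E_{ki}$ for every $i$, and $E_{kj}E_{pq}=0$ if $j\notin\{p,q\}$.*

### 3.3 Domination by Real Matrices

For a real symmetric matrix $U$, let $N(U)$ be the lower triangular matrix with $N(U)+N(U)^\top=U$. For symmetric $U$ and $V$, put
$$
U\star V=N(U)V+VN(U)^\top .
$$
If $x\in E$ has components $x_{kj}$, let $[x]$ be the symmetric matrix of size $m+2$ with entries
$$
[x]_{jj}=|x_{jj}|,\qquad [x]_{kj}=[x]_{jk}=|x_{kj}|/\sqrt2\quad(j<k).
$$
Its Frobenius norm is $\|[x]\|=|x|$. Inequalities between matrices are meant entrywise.

**Proposition 6.** *Let $s_j=|e_j|^2$. Then $\kappa=\max_js_j^{-1/2}$, where the maximum is $0$ if $m=0$. For all $x,y\in E$,*
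$$
[xy]\le\kappa\,[x]\star[y].
$$

*Proof.* Put $\sigma=\max_js_j^{-1/2}$. We first prove the inequality with $\sigma$ in place of $\kappa$. The product $\star$ is bilinear and preserves nonnegativity of entries. By the triangle inequality, it therefore suffices to treat unit vectors $x,y$ that each lie in one block. Proposition 5 leaves five cases in which $xy$ can be nonzero. In the table, $j<k$.

| $x$ lies in | $y$ lies in | $xy$ lies in | Frobenius norm of $[x]\star[y]$ |
|---|---|---|---|
| $E_{jj}$ | $E_{jj}$ | $E_{jj}$ | $1$ |
| $E_{jj}$ | $E_{ji}$, $i\ne j$ | $E_{ji}$ | $1/2$ |
| $E_{kj}$ | $E_{jj}$ | $E_{kj}$ | $1$ |
| $E_{kj}$ | $E_{kj}$ | $E_{kk}$ | $1$ |
| $E_{kj}$ | $E_{ji}$, $i\notin\{j,k\}$ | $E_{ki}$ | $1/\sqrt2$ |

In each case $[x]\star[y]$ is supported on the position in the third column and its transpose. So we must bound $|xy|$ by $\sigma$ times the last column.

The first three cases follow from Proposition 5(a). In the fourth, $xy=0$ if $k=m+1$. Otherwise (7) gives $\langle xy,e_k\rangle=\langle x,y\rangle$, so
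$$
xy=\langle x,y\rangle\,e_k/s_k\qquad(x,y\in E_{kj}). \tag{8}
$$
For unit vectors this has norm at most $\sigma$.

In the fifth case, let $z\in E_{ki}$. Then $xz=0$, so $\langle xy,z\rangle=2C(x,y,z)$. Write the three indices in increasing order as $a<b<c$, and note that $1\le b\le m$. The vectors $x,y,z$ are, in some order, vectors $p\in E_{cb}$, $q\in E_{ba}$ and $h\in E_{ca}$. Since $ph=0$, we have $2C(p,q,h)=\langle pq,h\rangle$. It is thus enough to prove Vinberg's norm identity
$$
|pq|^2=\frac{|p|^2|q|^2}{2s_b}.
$$
Put $w=pq\in E_{ca}$. Proposition 5(b) gives $qp=wp=pw=0$. Hence (A2) gives
$$
\langle qw,p\rangle=\langle wq,p\rangle=2C(p,q,w)=|w|^2 .
$$
By (A1), $q(pq)-p(qq)=(qp-pq)q$. Using (8) and $pe_b=p$, this becomes $qw+wq=|q|^2p/s_b$. Taking the inner product with $p$ proves the identity.

It remains to identify $\sigma$. For any $x$, with $U=[x]$,
$$
C(x,x,x)=\langle xx,x\rangle\le\sigma\operatorname{tr}\big((U\star U)U\big)=\sigma\operatorname{tr}U^3\le\sigma|x|^3 .
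$$
On the other hand, $C(e_j,e_j,e_j)=s_j=s_j^{-1/2}|e_j|^3$. Therefore $\kappa=\sigma$. ∎

## 4 BLR as a Finite-Step Approximation of LG-BLR

### 4.1 The Remainder

Put
$$
\phi(u)=\int_0^1(1-t)e^{tu}\,dt=\frac{e^u-1-u}{u^2},\qquad \phi(0)=\tfrac12 .
$$

**Lemma 7.** *For every lift, in the notation of (3), we have $\|e^{tM}\|_{\rm op}\le e^{\kappa r|t|}$ and*
$$
\gamma(1)-x=\int_0^1(1-t)e^{tM}Mx\,dt. \tag{9}
$$
*Consequently $\Delta\le|Mx|\,\phi(\kappa r)$.*

*Proof.* By (6), the derivative of $|e^{tM}y|^2$ has absolute value at most $2\kappa r|e^{tM}y|^2$. This gives the operator bound. Equation (9) is Taylor's formula for $\gamma$, and the last claim follows from the first two. ∎

### 4.2 The Matrix Problem

For $u\ge0$ define
$$
\Psi(u)=\sup\Big\{\big\|e^Ne^{N^\top}-I-N-N^\top\big\|\ :\ N\text{ real lower triangular of any size},\ \|N+N^\top\|=u\Big\}.
$$

**Lemma 8.** *With $\beta=\sqrt{41/32}$, every symmetric $U$ satisfies $\|U\star U\|\le\beta\|U\|^2$. Moreover,*
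$$
e^u-1-u\le\Psi(u)\le\beta(e^u-1-u),\qquad\liminf_{u\to0}\frac{\Psi(u)}{e^u-1-u}\ge\sqrt{7/6}.
$$

*Proof.* Let $\|U\|=1$ and $N=N(U)$. The skew matrix $K=(N-N^\top)/2$ satisfies $\|K\|\le\frac12$, and
$$
U\star U=U^2+[K,U].
$$
The two terms are orthogonal, by cyclicity of the trace. Let $a\ge b$ be the two largest absolute values of eigenvalues of $U$, with $b=0$ in size one. Then $\|U^2\|^2\le1-2a^2b^2$. In an orthonormal eigenbasis of $U$, the commutator multiplies each entry of $K$ by a difference of eigenvalues. Hence $\|[K,U]\|^2\le(a+b)^2/4\le(1+2ab)/4$, and
$$
\|U\star U\|^2\le\tfrac54+\tfrac12ab-2(ab)^2\le\tfrac{41}{32}.
$$

Now let $\|U\|=u$. Taylor's formula gives
$$
e^Ne^{N^\top}-I-U=\int_0^1(1-t)\,e^{tN}(U\star U)e^{tN^\top}dt .
$$
The symmetric part of $N$ is $U/2$, so $\|e^{tN}\|_{\rm op}\le e^{tu/2}$ for $t\ge0$. This proves the upper bound on $\Psi$. Matrices of size one give the lower bound.

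For the last claim, take $U=ww^\top$ with $w=n^{-1/2}(1,\dots,1)^\top$. Then $(Kw)_i=(2i-n-1)/(2n^{3/2})$, so $\|Kw\|^2=(1-n^{-2})/12$. Since $Kw$ is orthogonal to $w$,
$$
\|U\star U\|^2=1+2\|Kw\|^2=1+\frac{1-n^{-2}}6 .
$$
Apply the Taylor formula to $uU$, let $u\to0$, and then let $n\to\infty$. ∎

### 4.3 Assembling the Estimates

**The upper bound.** Let $Y$ be a real lift. Lemma 3 lets us choose $S$ so that its Lie algebra contains the field $x+M\lambda$. Then $M=L_x$. Proposition 6 and Lemma 8 give
$$
|Mx|=|xx|\le\beta\kappa r^2. \tag{10}
$$
We can also dominate the whole exponential series. Put $U=\kappa[x]$ and $N=N(U)$, and let $\mathcal L$ be the map $V\mapsto U\star V$. Induction with Proposition 6 gives $\kappa[L_x^nx]\le\mathcal L^nU$. Since $\mathcal LI=U$ and $e^{\mathcal L}I=e^Ne^{N^\top}$,
$$
\kappa\,[\gamma(1)-x]\le\sum_{n\ge1}\frac{\kappa[L_x^nx]}{(n+1)!}\le\sum_{n\ge1}\frac{\mathcal L^nU}{(n+1)!}=e^Ne^{N^\top}-I-U .
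$$
As $\|U\|=\kappa r$, taking Frobenius norms yields $\kappa\Delta\le\Psi(\kappa r)$.

**The extremal families.** Take the centred Gaussians on $\mathbb R^n\setminus\{0\}$ with $G=\operatorname{GL}_n^+(\mathbb R)$, for $n\ge2$. Write the precision matrix as $I+U$. Then $A=-\frac12\log\det(I+U)$ up to a constant, so $\kappa|U|=\|U\|$. The group element $\exp(-N^\top)$ moves the precision from $I$ to $e^Ne^{N^\top}$. The corresponding BLR step moves it to $I+N+N^\top$. For triangular $N$ the lift is real, and $\kappa\Delta$ is exactly the quantity in the definition of $\Psi(\kappa r)$.

**Lower bounds in each family.** Choose a loss for which $v$ is a unit vector with $C(v,v,v)=\kappa$. For any lift, (6) gives $|M_Yv|\ge\langle M_Yv,v\rangle=\kappa$. By (9), $\Delta/r^2\to|M_Yv|/2$ as $\alpha\to0$.

If $G$ is algebraic and $\kappa>0$, take $S\subseteq\rho(G)$ and choose $j$ with $s_j=\kappa^{-2}$. Choose a loss with $v=-e_j$, and a lift that generates $Z_v$. Then $x=\alpha e_j$ and $\kappa r=\alpha$. Since $e_je_j=e_j$, we get $\gamma(1)-x=(e^\alpha-1-\alpha)e_j$.

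Together with Lemmas 7 and 8, these calculations prove our main result.

**Theorem 9.** *Assume Setup 1, and let $\beta=\sqrt{41/32}$. The bounds (a) and (b) hold for every loss, every current parameter and every step size $\alpha>0$.*

*(a) Every lift $Y$ satisfies $\Delta\le\alpha^2|M_Yv|\,\phi(\kappa r)$.*

*(b) Every real lift satisfies $\Delta\le\beta\kappa r^2\phi(\kappa r)$. More precisely,*
$$
\kappa\Delta\le\Psi(\kappa r)\le\beta\,(e^{\kappa r}-1-\kappa r).
$$

*These bounds are sharp in the following senses.*

*(c) For each $u>0$, the supremum of $\kappa\Delta$ over all families, losses and real lifts with $\kappa r=u$ equals $\Psi(u)$. Centred Gaussians with triangular lifts already give this supremum. In particular, $\beta$ cannot be replaced by a constant below $\sqrt{7/6}$.*

*(d) Every family has a loss for which every lift satisfies $\lim_{\alpha\to0}\Delta/r^2\ge\kappa/2$. If $G$ is algebraic and $\kappa>0$, some loss with $v\ne0$ and some real lift give $\kappa\Delta=e^{\kappa r}-1-\kappa r$ for all $\alpha$.*

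Part (a) has the generality of the main theorem of Kıral et al. (2026), which follows from it as $\alpha\to0$. The proofs of (a) and (b) never use that $v$ is an exact gradient. They also apply when both rules are given the same stochastic or momentum direction.

### 4.4 Consequences for Learning

BLR reaches the posterior of a conjugate model in one step, and it decreases objectives that are smooth relative to the KL divergence. See Wu and Gardner (2024) and Sun et al. (2025) for analyses based on these facts. Our estimates give dimension-free counterparts for LG-BLR, in the style of the analysis of Newton's method by Nesterov and Nemirovskii (1994). Write $\mu_\lambda=-DA(\lambda)$ for the expectation parameter.

**Corollary 10.** *Assume Setup 1 and use real lifts.*

*(a) If $\kappa r<\log2$, then $\lambda_{\rm BLR}\in\Omega$. The KL divergence between the two updated distributions, in either order, is at most*
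$$
\frac{\beta^2\kappa^2r^4\phi(\kappa r)^2}{2(2-e^{\kappa r})^2}.
$$

*(b) Suppose that $\mathcal E(\lambda)=\operatorname{KL}(q_\lambda\|q_{\lambda_*})+\text{const}$ with $\lambda_*\in\Omega$. Run LG-BLR with $\alpha=1$, and put $\delta_k=\kappa|\lambda_k-\lambda_*|_{\lambda_k}$. If $\delta_0\le3/4$, then $\delta_k\le\delta_0^{2^k}$ for all $k$.*

*(c) Suppose that, for some $L_0>0$ and all $\lambda,\lambda'\in\Omega$,*
$$
\mathcal E(\lambda')\le\mathcal E(\lambda)-\widetilde\nabla\mathcal E(\lambda)\cdot(\mu_{\lambda'}-\mu_\lambda)+L_0\operatorname{KL}(q_{\lambda'}\|q_\lambda).
$$
*If $\alpha\le1/(L_0+\beta\kappa|v|)$, then $\mathcal E(\lambda_{\rm LG})\le\mathcal E(\lambda)-\alpha|v|^2/4$. With the largest such steps, the iterates satisfy*
$$
\sum_{k\ge0}\frac{|v_k|^2}{L_0+\beta\kappa|v_k|}\le4\big(\mathcal E(\lambda_0)-\inf\mathcal E\big).
$$

*Proof.* (a) Homogeneity gives $|D^3A(\lambda)(h,y,y)|\le2\kappa|h|_\lambda|y|_\lambda^2$ throughout $\Omega$. Let $\kappa|h|<1$ and integrate along the segment $th$, $0\le t\le1$, for as long as it stays in $\Omega$. Taking first $y=h$ and then general $y$ gives the usual self-concordance estimate $F_{th}\preceq(1-t\kappa|h|)^{-2}F_0$. The segment thus has finite Fisher length. A homogeneous metric is complete, so the whole segment lies in $\Omega$.

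By Lemma 7, both $x$ and $\gamma(1)$ lie in the convex set $\kappa|h|\le e^{\kappa r}-1$. The KL divergence is the Bregman divergence of $A$, so it is at most $\Delta^2/\big(2(2-e^{\kappa r})^2\big)$. Now apply Theorem 9(b).

(b) The natural gradient is $\lambda-\lambda_*$, so $\lambda_{\rm BLR}=\lambda_*$ and $\kappa r=\delta_k$. By (5), (9) and (10),
$$
\delta_{k+1}=\kappa\,|e^{-M}(\gamma(1)-x)|\le\beta\delta_k^2\int_0^1te^{t\delta_k}\,dt .
$$
For $\delta_k\le3/4$ the integral is below $0.84$. Hence $\delta_{k+1}\le\delta_k^2$.

(c) Write $\phi=\phi(\kappa r)$. By (5), and by Theorem 9(b) applied to the opposite field,
$$
-v\cdot(\mu_{\gamma(1)}-\mu_0)=\int_0^1F_{\gamma(t)}(\dot\gamma(t),v)\,dt=-\frac1\alpha\int_0^1\langle x,e^{-tM}x\rangle\,dt\le-\frac{r^2}\alpha+\frac{\beta\kappa r^3\phi}{\alpha}.
$$
Similarly, by (5) and Lemma 7,
$$
\operatorname{KL}(q_{\gamma(1)}\|q_0)=\int_0^1F_{\gamma(t)}(\dot\gamma(t),\gamma(t))\,dt=\int_0^1\!\!\int_0^t\langle x,e^{(u-t)M}x\rangle\,du\,dt\le r^2\phi .
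$$
The objective therefore decreases by at least $\alpha|v|^2\big(1-\alpha\phi\,(L_0+\beta\kappa|v|)\big)$. The condition on $\alpha$ gives $\kappa r\le1$, so $\phi\le e-2<3/4$. This proves the descent inequality, and summing it proves the last claim. ∎

## 5 Agreement beyond First Order

We now ask when a quadratic correction to BLR can remove the gap. Define a commutative product by $\langle x\circ y,z\rangle=C(x,y,z)$. For $c\in\mathbb R$, consider the following update from the parameter $0$:
$$
\lambda^{(c)}=-\alpha v+\tfrac c2\,\alpha^2\,v\circ v .
$$
The value $c=0$ gives BLR. The Levi-Civita connection of $F$ has Christoffel map $(x,y)\mapsto-x\circ y$ at $0$, so $c=1$ gives the geodesic correction of Song et al. (2018). The other values correspond to the other connections in Amari's family.

We use the following result of Hildebrand (2013, Lemmas 3.3 and 3.6). If $D^3A$ is parallel for the Levi-Civita connection of $D^2A$, then $(E,\circ)$ is a Jordan algebra, and near $0$
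$$
A(x)=\text{affine}+\sum_{k\ge2}\frac{(-1)^k}k\langle x,x^{\circ(k-1)}\rangle. \tag{11}
$$

**Theorem 11.** *Assume Setup 1 and fix $c\in\mathbb R$. Suppose that every $v$ has a lift with $\lambda_{\rm LG}=\lambda^{(c)}+O(\alpha^3)$.*

*(a) If $c\ne1$, then $\kappa=0$. Equivalently, $T$ is Gaussian with fixed covariance. In this case every real lift reproduces BLR exactly.*

*(b) If $c=1$, then in suitable affine coordinates*
$$
A=\text{affine}+\tfrac12|x_0|^2-\sum_ip_i\log\det y_i, \tag{12}
$$
*where $p_i>0$ and each $y_i$ lies in an irreducible symmetric cone. Thus $T$ consists of a Gaussian location component and independent Wishart components. For the lifts in the hypothesis, LG-BLR is exactly the Fisher–Rao geodesic step at every step size.*

*Conversely, if $\rho(G)=\widehat G$, then the required lifts exist for every $c$ when $\kappa=0$, and for $c=1$ when (12) holds.*

*Proof.* By (9), the hypothesis says that $M_Yv=c\,v\circ v$. Pairing with $v$ and using (6) gives $(c-1)C(v,v,v)=0$. If $c\ne1$, then $C=0$, and $A$ is quadratic by homogeneity. Together with Theorem 9(b), this proves (a).

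Let $c=1$. The group acts by affine maps and preserves $D^2A$, so it also preserves $D^3A$. Differentiating this invariance along the lift gives
$$
D^4A(0)(v,v,v,v)=-3D^3A(0)(M_Yv,v,v)=6|v\circ v|^2 .
$$
The covariant derivative of $D^3A$ at $0$ is the totally symmetric tensor
$$
D^4A(0)(w,x,y,z)-2\big(\langle w\circ x,y\circ z\rangle+\langle w\circ y,x\circ z\rangle+\langle w\circ z,x\circ y\rangle\big).
$$
It vanishes on the diagonal, so it vanishes at $0$. By homogeneity it vanishes everywhere, and Hildebrand's result applies.

Write $P_xy=x\circ y$ and $E_0=\{x:P_x=0\}$. By symmetry of $C$, the space $E_0^\perp$ contains all products, so it is an ideal. We claim that it has no nonzero nilpotent element. If $x^{\circ n}=0$ with $n\ge3$, then $|x^{\circ(n-1)}|^2=\langle x^{\circ n},x^{\circ(n-2)}\rangle=0$. Hence a nilpotent $x$ satisfies $x\circ x=0$. The identity $2P_x^3=3P_{x\circ x}P_x-P_{x^{\circ3}}$, valid in Jordan algebras, then gives $P_x^3=0$. Since $P_x$ is symmetric, $x\in E_0$, which proves the claim.

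It follows that $E_0^\perp$ is semisimple and has a unit (Schafer, 1966, Ch. IV). It is therefore a Euclidean Jordan algebra. Such an algebra is an orthogonal sum of simple ideals, and on each of them the inner product is $p_i\operatorname{tr}(x\circ y)$ for some $p_i>0$ (Faraut and Korányi, 1994, Ch. III). Summing (11) by the spectral theorem gives (12), where $y_i$ is the unit of the $i$-th ideal plus the component of $x$ in it. Since $A$ is a log-Laplace transform, it determines the law of $T$.

The orbit of $0$ under the lift has covariant acceleration $M_Yv-v\circ v=0$ at time zero. The flow translates this orbit along itself by isometries, so the acceleration vanishes at all times. The orbit is thus a geodesic, which completes (b).

For the converse with $\kappa=0$, use Lemma 3 and Theorem 9(b). If (12) holds, the flow of $\lambda\mapsto v+v\circ\lambda$ translates $x_0$. It acts on each $y_i$ by the cone automorphism $e^{tP_{v_i}}$, which multiplies $\det y_i$ by a constant. So the flow lies in $\widehat G$ and provides the required lift. ∎

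The Gaussian family with unknown mean and covariance is not of the form (12). In (12), $D^3A(w,\cdot,\cdot)=0$ whenever $w$ is the direction of a line contained in $\Omega$. For the Gaussian potential $\frac12b^\top\Lambda^{-1}b-\frac12\log\det\Lambda$, this fails in the directions of $b$. Hence no choice of group or lifts gives the full geodesic correction on this family. This agrees with the known fact that its cubic form is not parallel (Satoh, 2026). It does not conflict with the observation of Kıral et al. (2026), which concerns only the precision matrix.

## 6 Discussion

For real lifts, the product $\kappa r$ determines when LG-BLR and BLR can be interchanged. Their relative gap $\Delta/r$ is at most $\beta\kappa r\,\phi(\kappa r)$, which is about $0.57\,\kappa r$ for small steps. In every family some loss makes it asymptotically at least $0.5\,\kappa r$. Neither the size of the model nor the noncommutativity of the group adds a further factor.

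We have not found a closed form for $\Psi$. The best constant in (1) is $\sup_{u>0}\Psi(u)/(e^u-1-u)$, which we have located between $1.080$ and $1.132$. By Theorem 9(c), its exact value is a question about real triangular matrices alone. We have also not treated curved exponential families, where the bending of the orbit contributes to the gap.

## Appendix A. Simply Transitive Triangular Groups

We prove Lemma 3, following Vinberg (1963) and Shima (1980). We use the theorem of Vinberg (1961): if $H$ is the identity component of a real algebraic linear group, then its maximal connected triangular subgroups are conjugate, and for each such subgroup $S$ there is a compact subgroup $K$ with $H=SK$.

**Convexity.** By minimality, $F$ is positive definite on the interior of the effective domain of $A$, which is convex. The set $\Omega$ is open in this interior. It is complete, being homogeneous, and so it is also closed there. The two sets are therefore equal.

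**Algebraicity of $\widehat G$.** For $g\in G$, the function $A\circ\rho(g)-A$ has zero Hessian and is affine. Hence $DA(\lambda)(v_Y+M_Y\lambda)$ is an affine function of $\lambda$ for every $Y\in\mathfrak g$. Near any given point of $\Omega$, some of these fields form a basis of $E$. By Cramer's rule and analyticity, $DA$ and $F$ are rational functions without poles in $\Omega$.

The affine maps that preserve the rational tensor $F$ form a real algebraic group. This group permutes the components of the open set on which $F$ is regular and positive definite. By completeness, $\Omega$ is one of these components. The identity component of the group therefore preserves $\Omega$, and so it equals $\widehat G$.

**Transitivity.** Let $H=\widehat G$, or let $H=\rho(G)$ if $G$ is algebraic. Write $H=SK$, where $S$ is any maximal connected triangular subgroup. The barycentre $p$ of a $K$-orbit in $\Omega$ lies in $\Omega$ and is fixed by $K$. Thus $\Omega=Hp=Sp$. If an element of $S$ fixes a point of $\Omega$, its linear part is orthogonal for the Fisher metric there and has positive eigenvalues. The element is then the identity, so $S$ acts simply transitively.

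Finally, an affine field whose linear part has real spectrum generates a triangular one-parameter group. That group lies in a maximal connected triangular subgroup. ∎

## Appendix B. Proof of the Block Decomposition

We prove Proposition 5 by the inductive method of Vinberg and Shima. Every subalgebra $W$ of $E$ satisfies (A1)–(A4), with $\Omega\cap W$ in place of $\Omega$. Adjoints are taken in the subalgebra under discussion, and ideals are two-sided. Property (A1) is equivalent to
$$
[L_x,R_y]=R_{xy}-R_yR_x. \tag{13}
$$
We repeatedly use that a skew operator with real spectrum is zero.

### B.1 Ideals

**Lemma 12.** *Let $J$ be an ideal of a subalgebra $W$. Its orthogonal complement $W'$ in $W$ is a subalgebra. If $e\in W'$ and $ee=e$, then $R_e|_J$ is an orthogonal projection and $L_e|_J=\frac12R_e|_J$.*

*Proof.* Let $x\in W'$ and $y\in J$. The left side of (7) vanishes for all $z\in W$, so $(L_x+L_x^*)y=R_xy$. It follows that $L_x^*$ preserves $J$, and hence $L_x$ preserves $W'$. It also follows that $R_x|_J$ is symmetric.

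By (13), $[L_e,R_e]=R_e-R_e^2$. Apply this to a unit eigenvector of $R_e|_J$ with eigenvalue $c$, and pair with that vector. The result is $0=c-c^2$. Thus $R_e|_J$ is an orthogonal projection, and it commutes with $L_e|_J$. On each of its eigenspaces, $L_e-\frac12R_e$ is skew and has real spectrum, so it vanishes. ∎

### B.2 Common Eigenvectors

**Lemma 13.** *Let $W$ be a nonzero subalgebra.*

*(a) If $W\subseteq\Omega$, then $WW=0$.*

*(b) If $\Omega\cap W$ contains no line, then there are a nonzero idempotent $e$ and an orthogonal decomposition $W=\mathbb Re\oplus P_{1/2}\oplus P_0$, with $L_e=c$ and $R_e=0$ on $P_c$. The subspace $\mathbb Re\oplus P_{1/2}$ is an ideal of $W$.*

*Proof.* By (A3) there are $u,a\in W$ with $u\neq0$ and $xu=\langle a,x\rangle u$ for all $x\in W$. Applying (A1) to $u$ shows that $a$ is orthogonal to every commutator $xy-yx$. Hence $L=L_u$ preserves $P=a^\perp=\ker R_u$.

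For $p\in P$ and $z\in W$, property (A1) gives $L(pz)=(Lp)z+p(Lz)$. Therefore $e^{tL}(pz)=(e^{tL}p)(e^{tL}z)$. Together with (7), this yields
$$
\frac d{dt}\langle e^{tL}p,e^{tL}z\rangle=\langle e^{tL}(pz),u\rangle\qquad(p\in P,\ z\in W). \tag{14}
$$

(a) By (A4), no $R_x$ with $x\in W$ has a nonzero real eigenvalue on $W$. In particular $uu=0$. The form $\langle yz,a\rangle$ is symmetric in $y$ and $z$, so $R_a$ is symmetric by (7). Hence $R_a=0$. Now (A2) gives
$$
2|a|^2|u|^2=2C(a,u,u)=2C(u,u,a)=\langle uu,a\rangle+\langle u,ua\rangle=0 .
$$
Thus $a=0$, $R_u=0$ and $P=W$.

Taking $z=u$ in (14) shows that $\langle e^{tL}p,u\rangle$ is constant for every $p\in W$. Taking $z=p$ then shows that $|e^{tL}p|^2$ is affine in $t$. Being nonnegative, it is constant. So $L$ is skew, and hence zero. By (7), all products are orthogonal to $u$. Thus $u$ annihilates $W$ on both sides and $u^\perp$ is a subalgebra. Induction on the dimension proves (a).

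(b) If $uu=0$, the orbit of $0$ under $Z_u$ is the line $\mathbb Ru$, contrary to the hypothesis. We may therefore rescale $u$ to an idempotent $e$. Then $W=\mathbb Re\oplus P$.

Taking $z=e$ in (14) gives $\langle e^{tL}p,e\rangle=\exp(-t)\langle p,e\rangle$ for $p\in P$. The right side of (14) is consequently a linear combination of $\exp(t)$ and $\exp(-t)$. Taking $z=p$ gives $|e^{tL}p|=O(\exp(|t|/2))$. Letting $t\to-\infty$ in the preceding identity forces $\langle p,e\rangle=0$.

The right side of (14) is now a multiple of $\exp(t)$. For $p,p'\in P$, the function $\langle e^{tL}p,e^{tL}p'\rangle$ is therefore a linear combination of $1$ and $\exp(t)$. Since $L$ has real spectrum, this has three consequences:

- Its eigenvalues on $P$ lie in $\{0,\frac12\}$.
- It has no nontrivial Jordan block on $P$, as that would produce a term $t^2\exp(2ct)$.
- Its two eigenspaces in $P$ are orthogonal, as otherwise a term $\exp(t/2)$ would occur.

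Finally, $[L_e,L_x]=L_{ex-xe}$. So $L_x$ preserves the eigenspaces of $L_e$ when $x\in\mathbb Re\oplus P_0$, and raises the eigenvalue by $\frac12$ when $x\in P_{1/2}$. The space $\mathbb Re\oplus P_{1/2}$ is both the image of $L_e$ and the sum of its positive eigenspaces. It is therefore an ideal. ∎

### B.3 The Induction

Let $\mathcal J=\{w:\Omega+\mathbb Rw=\Omega\}$. Since $\Omega$ is open and convex, this subspace contains the direction of every line in $\Omega$. Affine automorphisms of $\Omega$ preserve these directions, so $E\mathcal J\subseteq\mathcal J$.

For $w\in\mathcal J$, the field $Z_w$ induces a linear field on $E/\mathcal J$. The image $\Omega'$ of $\Omega$ in this quotient contains no line. Hence $\Omega'\cap(-\Omega')$ is a bounded neighbourhood of $0$, and the induced flow preserves it. A bounded one-parameter linear group whose generator has real spectrum is trivial. Thus $wE\subseteq\mathcal J$, and $\mathcal J$ is an ideal. By Lemma 13(a), $\mathcal J\mathcal J=0$.

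By Lemma 12, $\mathcal J^\perp$ is a subalgebra, and $\Omega\cap\mathcal J^\perp$ contains no line. Apply Lemma 13(b) to it. The resulting $P_0$ is a subalgebra by Lemma 12, so we may repeat the step until nothing remains. Numbering the idempotents in reverse order gives an orthogonal sum
$$
E=J_1\oplus\dots\oplus J_m\oplus J_{m+1},\qquad J_{m+1}=\mathcal J .
$$
Here $J_k$ is an ideal of the subalgebra $J_1\oplus\dots\oplus J_k$. For $k\le m$ it contains the idempotent $e_k$. On the orthogonal complement of $e_k$ in $J_k$ we have $L_{e_k}=\frac12$ and $R_{e_k}=0$. Both operators vanish on $J_j$ for $j<k$. In particular, $e_ie_j=0$ for $i\ne j$.

Fix $k$. For $1\le j<k$, Lemma 12 shows that $R_{e_j}|_{J_k}=2L_{e_j}|_{J_k}$ is an orthogonal projection. Call its range $E_{kj}$. The operators $L_{e_j}$ commute by (A1), so (13) gives $R_{e_j}R_{e_i}=0$ on $J_k$ for distinct $i,j<k$. These ranges are therefore mutually orthogonal, and they are orthogonal to $e_k$ when $k\le m$. Define $E_{kk}$ as in the proposition, and let $E_{k0}$ be the orthogonal complement of all these spaces in $J_k$. This proves (a).

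For (b), let $D_i$ act on $E_{pq}$ by the scalar $\delta_{ip}+\delta_{iq}$, for $0\le i\le m+1$. We claim that
$$
[D_i,L_x]=(\delta_{ik}-\delta_{ij})L_x\qquad(x\in E_{kj},\ j\le k).
$$
For $1\le i\le m$ we have $D_i=2L_{e_i}$, and the claim follows from (A1) and (a). The operator $D_{m+1}$ is the orthogonal projection onto $\mathcal J$. For it the claim holds because $\mathcal J$ is an ideal with zero product and $\mathcal J^\perp$ is a subalgebra. The case $i=0$ follows from $\sum_iD_i=2$.

The block $E_{pq}$ is the joint eigenspace of the $D_i$ with weight $\varepsilon_p+\varepsilon_q$, where the $\varepsilon_i$ are the coordinate vectors. By the claim, $L_x$ sends it into the joint eigenspace with weight $\varepsilon_p+\varepsilon_q+\varepsilon_k-\varepsilon_j$. For $j<k$, that space is $E_{ki}$ if $\{p,q\}=\{j,i\}$, and it is zero if $j\notin\{p,q\}$. The case $j=k$ follows from (a). ∎
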